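# Learning from k-wise Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much independence PAC learning requires. A learner receives $n$ examples, any $k$ of which are independent draws from an unknown distribution, and whose joint law is otherwise adversarial. For classes of VC dimension $d\ge 2$ we determine the exact thresholds. When $k\le d-1$, there is a class on which no learner beats random guessing, even with noiseless labels. When $k\ge d+1$, every class satisfies uniform convergence at a polynomial rate, and $k=4d$ recovers the i.i.d. rate $\sqrt{d/n}$. At $k=d$ the fundamental theorem of statistical learning splits. Uniform convergence and proper agnostic learning can fail, yet every class can be learned by any consistent rule in the realizable case, and by an improper rule in the agnostic case. The positive results at $k=d$ rest on the hypergraph removal lemma.

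## 1 Introduction

This paper considers binary classification with a hypothesis class $\mathcal H$ when the training examples are only $k$-wise independent. The protocol is given in Figure 1. For i.i.d. examples, finite VC dimension is equivalent to uniform convergence and to realizable, agnostic and proper learnability [VC71, BEHW89]. We ask which of these guarantees survive for a fixed $k$, and how large $k$ must be.

The classical proof swaps examples with those of an independent copy of the sample, which is invalid under limited independence. A union bound over the class remains valid, but it makes the guarantee depend on the size of the domain. To our knowledge, it has been open whether any $k$ depending only on the VC dimension suffices for distribution-free learning. We show that one does, and we find the least such $k$ for each of the guarantees above.

> **The $k$-wise Independent Learning Game**
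>
> 1. The learner fixes an algorithm for the class $\mathcal H$ and the sample size $n\ge k$.
> 2. The adversary picks a distribution $P$ and a joint law for $n$ examples under which any $k$ of them have law $P^k$.
> 3. The learner observes the examples and returns a classifier $\hat h$.
> 4. The classifier is tested on a fresh draw from $P$.
>
> *Figure 1: The protocol. Taking $k=n$ gives ordinary PAC learning.*

### 1.1 Motivation

Suppose that a training set is subsampled from a large database with a hash function. A random polynomial of degree less than $k$ selects $k$-wise independent records, and its $k$ coefficients suffice to reproduce the whole subsample [Jof74]. Pairwise independence is enough to estimate one average in this way. A learning algorithm, however, chooses its hypothesis after seeing the subsample, so it may fit the structure of the hash function. Our results say what degree rules this out.

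### 1.2 Problem Description

Let $\mathcal X$ be a countable domain. Countability avoids measurability issues, and none of our bounds depends on $\mathcal X$. We identify a classifier $h:\mathcal X\to\{0,1\}$ with the set $h^{-1}(1)$ and write $\triangle$ for symmetric difference.

For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $L(h)=P(h(X)\ne Y)$. For $A\subseteq\mathcal X$, we abbreviate $P(X\in A)$ to $P(A)$. The empirical versions on a sample $(X_i,Y_i)_{i\le n}$ are $\hat L$ and $P_n$. We call $P$ *realizable* if $L(f)=0$ for some $f\in\mathcal H$.

**Definition 1 (Learning under $k$-wise independence).** The class $\mathcal H$ is *agnostically learnable* if, for every $\epsilon>0$ and all large enough $n$, some learner achieves
$$\mathbb E\,L(\hat h)\le\inf_{h\in\mathcal H}L(h)+\epsilon$$
for every $P$ and every $k$-wise independent sample of size $n$ from $P$. It is *realizably learnable* if this holds for all realizable $P$. A learner is *proper* if always $\hat h\in\mathcal H$. The class has *uniform convergence* if
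$$\mathrm{Dev}_{n,k}(\mathcal H):=\sup\ \mathbb E\sup_{h\in\mathcal H}|\hat L(h)-L(h)|\longrightarrow 0,$$
where the outer supremum is over all $P$ and all such samples.

Throughout, $C$ denotes an absolute constant, and $C_k,c_k$ denote positive constants depending only on $k$. Their values may change from line to line.

### 1.3 Related Work

Tail bounds for a single average under limited independence are classical [BR94, SSS95]. Goodrich and Ramos [GR97] combine such bounds with a union bound to construct $\epsilon$-nets and $\epsilon$-approximations. Their sampling step pays a power of the size of the ground set. Mulmuley [Mul96] shows that bounded independence suffices for several randomized geometric algorithms, in which each configuration is defined by a few input objects.

Rates for learning from dependent data are known under mixing [Yu94] and Dobrushin's condition [DDDJ19]. A $k$-wise independent sample need not satisfy either, since $k$ examples may determine all the others. Adams and Nobel [AN10] and van Handel [vH13] prove uniform laws of large numbers for VC classes under very general dependence. These are limits for one fixed process, and they give no distribution-free sample size. Finite projective planes are a known obstacle to making such results uniform [AHW87, vH13], and our lower bounds also use finite geometry.

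### 1.4 Our Contributions

For every $d\ge2$ we establish the following table. "Yes" means that the property holds for every class of VC dimension at most $d$. "No" means that it fails for one explicit class of VC dimension $d$.

| | $k\le d-1$ | $k=d$ | $k\ge d+1$ |
|---|---|---|---|
| Realizable learning by some rule | No | Yes | Yes |
| Realizable learning by every consistent proper rule | No | Yes | Yes |
| Agnostic learning | No | Yes | Yes |
| Proper agnostic learning | No | No | Yes |
| Uniform convergence | No | No | Yes |

- We show that affine hyperplanes in characteristic two witness every "No". For $k\le d-1$ the lower bound applies to all learners, including improper and randomized ones.
- We show that at $k=d$ uniform convergence can fail only where the members of a fixed finite cover of the class all agree. This leads to an agnostic learner for classes that no proper rule can learn.
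- We give rates for $k>d$. At $k=d+1$ and $d\ge3$, the worst-case sample complexity of uniform convergence is $\Theta_d(\epsilon^{-(d+1)})$. At $k=4d$ it is $O(d/\epsilon^2)$.

## 2 Lower Bound for $k\le d$

The difficulty already appears in the plane $\mathbb F_q^2$. Take distinct $a_1,\dots,a_n\in\mathbb F_q$ and independent uniform points $Z_0,Z_1$, and set $X_i=Z_0+a_iZ_1$. The $X_i$ are uniform and pairwise independent. Yet they all lie on one line, and a line has probability $1/q$.

To cover all sample sizes with one class, let $\mathbb F$ be the algebraic closure of $\mathbb F_2$. It is countable and contains $\mathbb F_q$ for every power of two $q$. Let $\mathcal A_d$ be the class of affine hyperplanes in $\mathbb F^d$.

**Theorem 2.1 (Hyperplanes).** *For $d\ge 2$, the class $\mathcal A_d$ has VC dimension $d$, and for every $n\ge d$:*

*(i) If $k\le d-1$, every learner has worst-case expected loss at least $1/2$ over realizable distributions.*

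*(ii) If $k\le d$, then $\mathrm{Dev}_{n,k}(\mathcal A_d)=1$, and every proper learner has worst-case expected excess loss at least $1/6$.*

**Remark 2.1.** As usual in distribution-free lower bounds, the hard distribution depends on $n$. The class does not, and the samples are exactly $k$-wise independent.

### 2.1 Comparison with Known Upper Bounds

On a domain of $N$ points, a union bound gives $\mathrm{Dev}_{n,k}=O(N^{d/k}\sqrt{k/n})$ for even $k$. Theorem 2.1 shows that some dependence on $N$ is necessary when $k\le d$. Section 3 removes it for all $k>d$.

The field matters. Halfspaces in $\mathbb R^d$ have bracketing numbers bounded uniformly over distributions [BKMS21], so Chebyshev's inequality gives uniform convergence for them with $k=2$.

### 2.2 Can the Realizable Lower Bound Reach $k=d$?

In the planar example, one might add the whole plane to the class and make it the target. The line through the sample would then be consistent and almost always wrong. But the enlarged class shatters every triangle, so its VC dimension is three. The next theorem shows that this increase is unavoidable, however the small sets are designed.

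**Theorem 2.2 (Converse).** *For every $d\ge2$ and $\eta>0$ there is $\delta>0$ with the following property. Let $T\subseteq\mathcal X$, and let $\mathcal G$ be a nonempty family of subsets of $T$, each with $P(G)\le\delta P(T)$. If $\mathcal G\cup\{T\}$ has VC dimension at most $d$, then every $d$-wise independent sample satisfies*
$$\mathbb E\max_{G\in\mathcal G}P_n(G)\le\eta P(T)+\frac dn .$$

## 3 Learning with $k\ge d$

We now turn to guarantees for arbitrary classes. At $k=d$ they cannot come from uniform convergence, and in the agnostic case they cannot come from empirical risk minimization over $\mathcal H$.

### 3.1 Results

**Theorem 3.1 (At the threshold).** *For every $d\ge2$ and $\epsilon\in(0,1)$ there is $n_0(d,\epsilon)$ such that the following holds for every class $\mathcal H$ of VC dimension at most $d$ and every $d$-wise independent sample of size $n\ge n_0$.*

*(i) If $P$ is realizable, then $\mathbb E\sup\{L(h):h\in\mathcal H,\ \hat L(h)=0\}\le\epsilon$.*

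*(ii) For every $P$, Algorithm 1 with $J=\lceil2/\epsilon\rceil$ satisfies $\mathbb E\,L(\hat h)\le\inf_{h\in\mathcal H}L(h)+\epsilon$.*

One more order of independence restores uniform convergence, and with it proper agnostic learning by empirical risk minimization.

**Theorem 3.2 (Above the threshold).** *Let $\mathcal H$ have VC dimension at most $d$, where $1\le d<k\le n$.*

*(i) We have*
$$\mathrm{Dev}_{n,k}(\mathcal H)\le C_k\,n^{-\min\{\frac12,\frac{k-d}{k}\}}\cdot\begin{cases}\log n&\text{if }|k-2d|\le1,\\1&\text{otherwise.}\end{cases}$$

*(ii) For every even $p$ with $4d\le p\le k$,*
$$\Big(\mathbb E\sup_{h\in\mathcal H}|\hat L(h)-L(h)|^p\Big)^{1/p}\le C\sqrt{p/n}.$$

**Remark 3.1.** By (ii) and Markov's inequality, $O(d+\log(1/\gamma))$-wise independence gives accuracy $\epsilon$ with probability $1-\gamma$ from $O((d+\log(1/\gamma))/\epsilon^2)$ examples. This is the optimal i.i.d. sample size. The independence required depends on neither $\epsilon$ nor the domain.

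### 3.2 Algorithm

At $k=d$, a hypothesis may earn a low empirical loss on a set of negligible probability. The learner cannot tell whether such a gain is real. It therefore combines hypotheses, so that a spurious gain in one region is not paid for by a real loss in another.

Let $\mathcal H^{(m)}$ consist of the classifiers $x\mapsto\phi(g_1(x),\dots,g_m(x))$, where $g_1,\dots,g_m\in\mathcal H$ and $\phi:\{0,1\}^m\to\{0,1\}$ *preserves unanimity*: $\phi(b,\dots,b)=b$ for $b\in\{0,1\}$.

> **Algorithm 1: Stagewise Combination$(\mathcal H,J)$**
>
> 1. For $j=0,\dots,J$, set $m_j=2^{j+1}-1$ and let $h_j$ minimize $\hat L$ over $\mathcal H^{(m_j)}$.
> 2. Return $h_j$ for the first $j<J$ with $\hat L(h_j)-\hat L(h_{j+1})\le1/J$.

Such a $j$ exists because the $J$ differences sum to at most one. Since $m_{j+1}=2m_j+1$, the returned combination of $m$ hypotheses is nearly as good on the sample as any combination of $2m+1$. The analysis compares it with a copy of itself patched on a subregion, a device also used in multi-group learning [TH22].

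## 4 Lower Bound for $k>d$

The rate in Theorem 3.2 is slow when $k$ is close to $d$. The next theorem shows that this is necessary.

**Theorem 4.1 (Rates).** *For $2\le d<k\le n$,*
$$\mathrm{Dev}_{n,k}(\mathcal A_d)\ge c_k\,n^{-\min\{\frac12,\frac{k-d}{d+1}\}}.$$

The upper and lower exponents agree when $k=d+1$ and when $k\ge2d$. In between they differ by a factor less than two, and we do not know the exact exponent.

Two further questions remain. Our $n_0$ in Theorem 3.1 inherits the enormous constants of the removal lemma: can it be made polynomial in $1/\epsilon$ for fixed $d$? And our thresholds are worst-case over classes: which parameter gives the threshold of an individual class?

## A Analysis of the Upper Bound at $k=d$

### A.1 Preliminaries

We use the following published facts. The first three concern a family of VC dimension at most $d$ and an arbitrary distribution $P$.

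- **(F1) Sauer's lemma.** The family has at most $(m+1)^d$ traces on $m$ points, and at most $(em/d)^d$ when $m\ge d\ge1$.
- **(F2) Covering [Hau95].** For $d\ge1$ and $\delta\in(0,1]$, the family contains a $\delta$-cover, in the distance $P(h\triangle h')$, of size at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$.
- **(F3) Nets [HW87].** For $m\ge2$, some set of at most $m$ points meets every symmetric difference $h\triangle h'$ of probability greater than $C_d\log m/m$.
- **(F4) Bernstein's inequality.** A binomial variable $S$ with mean at most $\lambda$ satisfies $\|S-\mathbb ES\|_p\le C(\sqrt{p\lambda}+p)$ for $p\ge1$.
- **(F5) Hypergraph removal [Gow07, NRS06, RS06].** A *simplex* in a $d$-uniform hypergraph is a set of $d+1$ vertices all of whose $d$-subsets are edges. For every $d\ge2$ and $\theta>0$ there is $\kappa>0$ such that, for all large $N$, any such hypergraph with $N$ vertices and at most $\kappa N^{d+1}$ simplices can be made simplex-free by deleting at most $\theta N^d/d!$ edges.

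Both upper bounds use the observation that small sets nearly always shatter the tuples they contain. A family $\mathcal G$ *covers* a tuple $x=(x_1,\dots,x_j)$ if some member contains all its entries. It *shatters* $x$ if every $I\subseteq[j]$ equals $\{i:x_i\in G\}$ for some $G\in\mathcal G$. This forces the entries to be distinct. The *faces* of $x$ are the tuples $x_{-i}$ obtained by deleting one entry.

**Lemma A.1 (Small sets).** *Let $Q$ be a distribution and $\mathcal G$ a nonempty family with $Q(G)\le\delta$ for all $G\in\mathcal G$. Let $e_j$ and $s_j$ be the probabilities that $x\sim Q^j$ is covered and shattered, respectively, with $e_0=s_0=1$. For $j\ge1$, outside an event of probability at most $j2^{j-1}\delta e_{j-1}$, the following holds: if all faces of $x$ are covered, then every $I\subsetneq[j]$ equals $\{i:x_i\in G\}$ for some $G\in\mathcal G$. In particular,*
$$e_j\le s_j+j2^{j-1}\delta\,e_{j-1}.\tag{1}$$

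*Proof.* For each covered tuple $z$, including the empty one, fix a member $G(z)$ containing it. For $i\in[j]$ and $I\subseteq[j]\setminus\{i\}$, consider the event that $x_{-i}$ is covered and $x_i\in G(x_I)$. Conditioning on $x_{-i}$ bounds its probability by $\delta e_{j-1}$. There are $j2^{j-1}$ such events.

If none occurs and all faces are covered, then $\{i:x_i\in G(x_I)\}=I$ for every $I\subsetneq[j]$. If $x$ itself is also covered, it is therefore shattered, which gives (1). ∎

### A.2 Where Uniform Convergence Can Fail

The *atoms* of a finite set $\mathcal N\subseteq\mathcal H$ are the maximal subsets of $\mathcal X$ on which every member of $\mathcal N$ is constant. Its *disagreement region* is the union of the atoms on which the members are not unanimous.

**Proposition A.2.** *For $d\ge2$ and $\eta\in(0,1)$ there is $n_0(d,\eta)$ with the following property. For every $\mathcal H$ of VC dimension at most $d$, every $P$ and every $f\in\mathcal H$, there are a finite set $\mathcal N\subseteq\mathcal H$ containing $f$ and a map $h\mapsto\bar h\in\mathcal N$ with $P(h\triangle\bar h)\le\eta$, such that every $d$-wise independent sample of size $n\ge n_0$ satisfies $\mathbb E\alpha\le\eta$ and $\mathbb E\beta\le5\eta$. Here*
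$$\alpha=\sum_{T,\,y}\big|P_n(T\times\{y\})-P(T\times\{y\})\big|,\qquad\beta=\sup_{h\in\mathcal H}P_n\big((h\triangle\bar h)\cap D\big),$$
*where $T$ ranges over the atoms of $\mathcal N$, $y$ over $\{0,1\}$, and $D$ is the disagreement region of $\mathcal N$.*

*Proof.* Take $\delta\le\eta$ as in Theorem 2.2. Let $\mathcal N$ consist of $f$ and a $\delta^2$-cover from (F2), and choose $\bar h$ with $P(h\triangle\bar h)\le\delta^2$. The number $K\le2^{|\mathcal N|}$ of atoms is bounded in terms of $d$ and $\eta$. Pairwise independence and Cauchy–Schwarz give $\mathbb E\alpha\le\sqrt{2K/n}$. Choose $n_0$ so that this quantity and $2Kd/n$ are at most $\eta$.

Call an atom $T$ *heavy* for $h$ if $P((h\triangle\bar h)\cap T)>\delta P(T)$. The heavy atoms have total probability at most $\delta$, and so total empirical mass at most $\delta+\alpha$.

For an atom $T\subseteq D$ and $b\in\{0,1\}$, the sets $T\cap\{g\ne b\}$ with $g\in\mathcal H$ form a family of VC dimension at most $d$. This family contains both $\emptyset$ and $T$, because $T\subseteq D$. Let $\mathcal G_{T,b}$ consist of its members of probability at most $\delta P(T)$. Then Theorem 2.2 applies to $\mathcal G_{T,b}$.

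If $T\subseteq D$ is not heavy for $h$, then $(h\triangle\bar h)\cap T\in\mathcal G_{T,b}$, where $b$ is the value of $\bar h$ on $T$. Hence
$$\mathbb E\beta\le\delta+\mathbb E\alpha+\sum_{T\subseteq D}\sum_b\Big(\eta P(T)+\frac dn\Big)\le5\eta.\qquad∎$$

### A.3 Proof of Theorem 3.1

**Realizable case.** Apply Proposition A.2 with $f$ the target and $\eta=\epsilon/7$. Almost surely, every consistent $h$ agrees with $f$ on the sample. Since $\bar h\triangle f\subseteq D$, this gives $P_n(\bar h\triangle f)\le\beta$. The set $\bar h\triangle f$ is a union of atoms, so
$$L(h)\le\eta+P(\bar h\triangle f)\le\eta+\alpha+\beta.$$
The right side does not depend on $h$, and its mean is at most $\epsilon$.

**Agnostic case.** Fix any $f\in\mathcal H$ and apply Proposition A.2 with $\eta=2^{-J}/(7J)$. Write the output as $\hat h=\phi(g_1,\dots,g_m)$, where $m=m_j<2^J$, and let $\tilde h=\phi(\bar g_1,\dots,\bar g_m)$. Let $D'\subseteq D$ be the set on which $f,\bar g_1,\dots,\bar g_m$ are not unanimous.

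Define $h'$ to equal $f$ on $D'$ and $\hat h$ elsewhere. It is a function of the $2m+1$ hypotheses $f,\bar g_1,\dots,\bar g_m,g_1,\dots,g_m$, and it preserves unanimity. The stopping rule therefore gives $\hat L(\hat h)\le\hat L(h')+1/J$. Write $\hat L(h;D')$ for the fraction of the sample that lies in $D'$ and is misclassified by $h$. Since $\hat h=h'$ outside $D'$,
$$\hat L(\hat h;D')\le\hat L(f;D')+1/J.$$

The classifiers $\hat h$ and $\tilde h$ differ only where some $g_i\ne\bar g_i$. Thus
$$\hat L(\tilde h;D')\le\hat L(\hat h;D')+m\beta,\qquad L(\hat h)\le L(\tilde h)+m\eta.$$
Outside $D'$ we have $\tilde h=f$, because $\phi$ preserves unanimity. It follows that $\hat L(\tilde h)-\hat L(f)\le1/J+m\beta$.

The pointwise loss difference between $\tilde h$ and $f$ lies in $[-1,1]$ and depends only on the atom and the label. Its empirical and true means therefore differ by at most $\alpha$. Altogether,
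$$L(\hat h)-L(f)\le1/J+2^J(\alpha+\beta+\eta),$$
which has mean at most $2/J\le\epsilon$. Neither the algorithm nor $n_0$ depends on $f$, so we may take the infimum over $f$. ∎

## B Concentration Proofs for Theorem 3.2

### B.1 Chains

The error sets $\{(x,y):h(x)\ne y\}$ form a family $\mathcal C$ of VC dimension at most $d$. In this appendix, $h$ ranges over $\mathcal C$ and points are labeled examples. Let $S(A)$ count the examples in $A$, and put $\nu(A)=S(A)-nP(A)$. We must bound $\sup_h|\nu(h)|/n$. Note that
$$|\nu(h)-\nu(h')|\le S(h\triangle h')+nP(h\triangle h').\tag{2}$$

Suppose a family $\mathcal G$ covers an i.i.d. $r$-tuple with probability $\zeta$, where $r\le k$, and let $M=\max_{G\in\mathcal G}S(G)$. At least $(M-r)_+^r$ ordered tuples of $r$ distinct indices give covered tuples of examples. The expected number of such tuples is at most $n^r\zeta$, so
$$\|M\|_r\le r+n\zeta^{1/r}.\tag{3}$$

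Let $\mathcal N_0=\{\emptyset\}$, and for $j\ge1$ let $\mathcal N_j$ be a $2^{-j}$-cover from (F2). Give each $g\in\mathcal N_{j+1}$ a parent $g'\in\mathcal N_j$ within distance $2^{-j}$. Call $g\setminus g'$ and $g'\setminus g$ *links of level $j$*. There are at most $(120\cdot2^j)^d$ such links, each of probability at most $2^{-j}$. Let $\Gamma_j$ be the maximum of $|\nu|$ over them. Then
$$\max_{g\in\mathcal N_R}|\nu(g)|\le2\sum_{j<R}\Gamma_j.\tag{4}$$

### B.2 Ending the Chain

Inequality (3) costs an additive constant at every level, so the chain must be stopped. The next lemma stops it as soon as $k>d$. Its proof counts version spaces that shatter a random tuple, a quantity familiar from active learning [Han12].

**Lemma B.1.** *For $1\le d<k\le n$, there are a set $\mathcal N\subseteq\mathcal C$ of size at most $n^{C_k}$ and a map $h\mapsto\bar h\in\mathcal N$ with $P(h\triangle\bar h)\le1/n$, such that $\{h\triangle\bar h:h\in\mathcal C\}$ covers an i.i.d. $k$-tuple with probability at most $n^{-k}$.*

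*Proof.* Take a set $Z$ of at most $m$ points from (F3), and put $\delta=C_d\log m/m$. Partition $\mathcal C$ into at most $(m+1)^d$ cells according to the trace on $Z$. Let $\bar h$ be a fixed representative of the cell of $h$. For each cell $V$, the family $\{h\triangle\bar h:h\in V\}$ consists of sets of probability at most $\delta$, and it shatters the same tuples as $V$. Let $e_j(V)$ and $s_j(V)$ be its probabilities from Lemma A.1.

Fix a $j$-tuple $x$ that some cell shatters. Its entries lie outside $Z$. If the traces of the cells that shatter $x$ shatter a set $Z'\subseteq Z$, then $\mathcal C$ shatters $Z'$ together with $x$. These traces therefore have VC dimension at most $d-j$. By (F1),
$$\sum_Vs_j(V)\le(m+1)^{d-j}\quad\text{for }j\le d,$$
and the sum is zero for $j>d$. Unrolling (1) gives
$$\sum_Ve_k(V)\le C_k\sum_{j=0}^d\delta^{k-j}(m+1)^{d-j}\le C_k\frac{(\log m)^k}{m^{k-d}}.$$
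Take $m=n^b$ for an integer $b$ that is large enough in terms of $k$. ∎

### B.3 Proof of Part (i)

Take $\mathcal N$ from Lemma B.1. By (2) and (3), $\mathbb E\sup_h|\nu(h)-\nu(\bar h)|\le k+2$.

Let $R=\lceil\log_2(n|\mathcal N|)\rceil\le C_k\log n$, and match each $g\in\mathcal N$ to some $g'\in\mathcal N_R$ within distance $2^{-R}$. Summing (2) over $\mathcal N$ gives $\mathbb E\max_g|\nu(g)-\nu(g')|\le2$. By (4), it remains to bound $\sum_{j<R}\mathbb E\Gamma_j$. Write $\lambda=n2^{-j}$.

**Levels with $\lambda<1$.** The links cover an i.i.d. $k$-tuple with probability at most $C_k2^{-j(k-d)}$. By (3),
$$\mathbb E\Gamma_j\le1+k+C_kn^{d/k}\lambda^{1-d/k}.$$
These levels contribute at most $C_k(\log n+n^{d/k})\le C_kn^{d/k}$.

**Levels with $\lambda\ge1$.** Fix a link $A$ and write $\nu=\nu(A)$. Polynomials of degree at most $k$ in $S(A)$ have the same mean as under full independence. So (F4) gives $|\mathbb E\nu^r|\le C_k\lambda^{r/2}$ for $r\le k$.

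Since $S(A)\ge0$, we have $|\nu|\le\nu+2\lambda$. For odd $k$ this gives $|\nu|^k\le\nu^k+2\lambda\nu^{k-1}$. For either parity, then, $\mathbb E|\nu|^k\le C_k\lambda^{\lceil k/2\rceil}$. Summing over the links and taking the $k$-th root,
$$\mathbb E\Gamma_j\le C_k\,n^{d/k}\lambda^{(\lceil k/2\rceil-d)/k}.$$

The values of $\lambda$ form a geometric sequence in $[1,n]$. The sum over these levels is at most $C_kn^{d/k}$ if $k\le2d-2$, at most $C_kn^{d/k}\log n$ if $k\in\{2d-1,2d\}$, and at most $C_k\sqrt n$ if $k=2d+2$. The remaining cases follow because $\mathrm{Dev}_{n,k}$ is nonincreasing in $k$. ∎

### B.4 Proof of Part (ii)

The claim is trivial if $n=p$, so assume $n>p$ and take $R=\lceil\log_2(n/p)\rceil$. For $j<R$ we have $n2^{-j}\ge p$. Since $p$ is even and $d/p\le1/4$, (F4) gives
$$\|\Gamma_j\|_p\le(120\cdot2^j)^{d/p}\,C\sqrt{pn2^{-j}}\le C2^{-j/4}\sqrt{pn}.$$
So the right side of (4) has $L_p$ norm at most $C\sqrt{pn}$.

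Let $\mathcal G$ consist of the sets $h\triangle h'$ of probability at most $p/n$, and let $\zeta$ be the probability that it covers an i.i.d. $p$-tuple. Draw $p+n$ i.i.d. points. If some $G\in\mathcal G$ contains the first $p$, then by Markov's inequality it contains at most $2p$ of the others with probability at least $1/2$.

By (F1), $\mathcal G$ has at most $(e(n+p)/d)^{2d}$ traces on these points. After a uniformly random reordering, a fixed trace of size at most $3p$ contains the first $p$ positions with probability at most $(3p/(n+p))^p$. With $w=(n+p)/p$, and using $(ep/d)^d\le e^p$,
$$\zeta\le2(ep/d)^{2d}\,3^p\,w^{2d-p}\le2(3e^2)^p(p/n)^{p/2}.$$
By (3), $\|\max_{G\in\mathcal G}S(G)\|_p\le C\sqrt{pn}$. Every $h$ differs from a member of $\mathcal N_R$ by a set in $\mathcal G$, so (2) completes the proof. ∎

## C Proof of Theorem 2.1

Let $q\ge n$ be a power of two, and fix distinct $a_1,\dots,a_n\in\mathbb F_q$. We will let $q\to\infty$ with $n$ fixed.

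We use two elementary facts. First, a nonzero affine function with coefficients in $\mathbb F$ vanishes on at most a $1/q$ fraction of $\mathbb F_q^m$. Second, if $Z_0,\dots,Z_{r-1}$ are independent and uniform in $\mathbb F_q^m$, then the points
$$\sum_{j<r}a_i^jZ_j,\qquad i=1,\dots,n,\tag{5}$$
are uniform and $r$-wise independent [Jof74]. They lie in the flat $Z_0+\mathrm{span}(Z_1,\dots,Z_{r-1})$, which has dimension at most $r-1$.

**Step 1: The VC dimension.** Any $d$ affinely independent points extend to an affine basis of $\mathbb F^d$. A nonconstant affine function can therefore take any prescribed values on them, so they are shattered. Among any $d+1$ points of a hyperplane, one lies in the affine span of the others. No hyperplane contains the others but omits that point, so no $d+1$ points are shattered.

**Step 2: Realizable learning at $k=d-1$.** Fix affine functions $\ell_0,\ell_1:\mathbb F_q^{d-1}\to\mathbb F_q$. Define $P$ by drawing a uniform $U\in\mathbb F_q^{d-1}$ and an independent fair bit $B$, and setting
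$$X=(U,\ell_B(U)),\qquad Y=\mathbf 1\{\ell_B(U)=\ell_1(U)\}.$$
The graph of $\ell_1$ is a hyperplane with zero loss.

To form the sample, generate $U_1,\dots,U_n$ by (5) with $r=m=d-1$, and use independent fair bits $B_i$. This sample is $(d-1)$-wise independent for every $\ell_0,\ell_1$. The $U_i$ lie in a flat $\Lambda$ that occupies at most a $1/q$ fraction of $\mathbb F_q^{d-1}$.

Now draw $\ell_0,\ell_1$ independently and uniformly. The sample is determined by the $Z_j$, the $B_i$ and the restrictions of $\ell_0,\ell_1$ to $\Lambda$. Condition on these and on a test value $U\notin\Lambda$. Then $\ell_0(U)$ and $\ell_1(U)$ are independent and uniform, so $B$ is independent of $X$. Any prediction differs from $B$ with probability $1/2$, while $Y\ne B$ with probability at most $1/q$.

The expected loss, averaged over $\ell_0,\ell_1$, is thus at least $(1-1/q)(1/2-1/q)$. This proves (i).

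**Step 3: Uniform convergence at $k=d$.** Use (5) with $r=m=d$, and let all labels be zero. Some hyperplane contains the whole sample, and it has probability at most $1/q$. Hence $\mathrm{Dev}_{n,d}(\mathcal A_d)=1$.

**Step 4: Proper learning at $k=d$.** Let all labels be one. Draw independently a uniform $U\in\mathbb F_q^{d-1}$, a uniform $\xi\in\mathbb F_q$ and $B\sim\mathrm{Bernoulli}(2/3)$. Under $P_*$, let $X=(U,B\xi)$. For an affine function $\ell$, under $P_\ell$ let $X=(U,B\ell(U))$.

Let $W$ be the hyperplane on which the last coordinate is zero.

- Under $P_*$, we have $L(W)\le2/3$, while every other hyperplane has loss at least $1-1/q$.
- Under $P_\ell$ with $\ell\ne0$, we have $L(W)\ge\frac23(1-1/q)$, while the graph of $\ell$ has loss at most $1/3$.

A proper learner thus pays at least $1/3-1/q$ for avoiding $W$ in the first case, and for choosing $W$ in the second.

From $P_\ell$ take an i.i.d. sample. For $P_*$, draw the pairs $(U_i,B_i)$ i.i.d. If every $d$ of the $U_i$ are affinely independent, set $\xi_i=\ell(U_i)$ for one uniformly random affine $\ell$. Otherwise draw the $\xi_i$ i.i.d. Given all the $U_i$ and $B_i$, any $d$ of the $\xi_i$ are independent and uniform. So this sample is $d$-wise independent with marginal $P_*$.

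The second branch has probability at most $\binom nd d/q$. The sample is therefore within $o(1)$ in total variation of the uniform mixture of the laws $P_\ell^n$. Also, $\ell=0$ has probability $q^{-d}$. The expected excess losses under $P_*$ and under the mixture thus sum to at least $1/3-o(1)$, which proves (ii). ∎

## D Proof of the Converse (Theorem 2.2)

Assume $\pi:=P(T)>0$, since otherwise there is nothing to prove, and let $Q=P(\cdot\mid T)$. Put $\theta=\eta^d/(d+1)$, take $\kappa$ from (F5), and set $\delta=\kappa/((d+1)2^d)$.

**Step 1: A hypergraph with few simplices.** The family $\mathcal G\cup\{T\}$ shatters no $(d+1)$-tuple, and $T$ supplies the full pattern on every tuple from $T$. By Lemma A.1,
$$Q^{d+1}(\text{all faces of }x\text{ are covered by }\mathcal G)\le(d+1)2^d\delta=\kappa.$$

For large $N$, assign to the points $x\in T$ disjoint blocks $B_x\subseteq[N]$ of size $\lfloor NQ(x)\rfloor$. Declare a $d$-subset of $[N]$ to be an edge if it lies in $\bigcup_{x\in G}B_x$ for some $G\in\mathcal G$. The vertices of any simplex lie over a tuple whose faces are all covered, so there are at most $\kappa N^{d+1}$ simplices. By (F5), there is a set $E$ of at most $\theta N^d/d!$ edges that includes an edge of every simplex.

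**Step 2: Lifting the sample.** Independently for each $i$ with $X_i=x\in T$, let $V_i$ equal each vertex of $B_x$ with probability $1/(NQ(x))$. In all other cases leave $V_i$ undefined.

By $d$-wise independence, any $d$ of the $V_i$ take prescribed values in the blocks with probability $(\pi/N)^d$. Let $W$ count the $d$-sets of indices whose vertices form an edge in $E$. Then
$$\mathbb EW\le\binom nd\,d!\,|E|\,(\pi/N)^d\le\frac{\theta(n\pi)^d}{d!}.$$

Let $\mathcal E_N$ be the event that the $V_i$ with $X_i\in T$ are all defined and distinct. Its conditional probability given the sample tends to one as $N\to\infty$. Hence $\mathbb P(\mathcal E_N)\to1$.

**Step 3: Counting inside a clique.** Let $M=n\max_{G\in\mathcal G}P_n(G)$. On $\mathcal E_N$, the lifted sample contains a clique on $M$ vertices. Suppose $M\ge d+1$. Each $(d+1)$-subset of the clique contains an edge in $E$, and each edge of the clique lies in $M-d$ such subsets. Therefore
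$$W\ge\frac1{M-d}\binom M{d+1}\ge\frac{(M-d)^d}{(d+1)!}.$$
It follows that $\mathbb E[(M-d)_+^d\mathbf 1_{\mathcal E_N}]\le(d+1)\theta(n\pi)^d=(\eta n\pi)^d$. Let $N\to\infty$ and apply Jensen's inequality to obtain $\mathbb EM\le d+\eta n\pi$. ∎

## E Proof of Theorem 4.1: Lower Bound for $k>d$

An i.i.d. sample with fair random labels gives $\mathrm{Dev}_{n,k}=\Omega(n^{-1/2})$. It remains to prove the bound with exponent $(k-d)/(d+1)$. We plant linear relations and dilute them with independent noise, as Simchowitz, Jamieson and Recht [SJR16] do with a single parity. We then cancel their effect on marginals of orders $d+1,\dots,k$ by adding rare mixture components.

Let $q\in[n,2n)$ be a power of two, and put $r=k-d$ and $\theta=q^{-r}$.

**Step 1: Noisy polynomials.** For $\rho\in[0,1]$, define a law $\mu_\rho$ on functions $\psi:\mathbb F_q\to\mathbb F_q$ as follows. Draw a uniform polynomial $g$ of degree less than $d$. Independently at each $u$, keep $\psi(u)=g(u)$ with probability $\rho$, and otherwise draw $\psi(u)$ uniformly. Define $\mu'_\rho$ in the same way, with $g$ uniform among the polynomials of degree between $d$ and $k-1$.

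For a law $\mu$, let $\mathsf m(\mu)$ be the vector of differences between its $k$-wise marginal probabilities and the uniform value $q^{-k}$. The mixture $\theta\mu_\rho+(1-\theta)\mu'_\rho$ starts from a uniform polynomial of degree less than $k$, so its $k$-wise marginals are uniform. Hence
$$\mathsf m(\mu'_\rho)=-\frac{\theta}{1-\theta}\,\mathsf m(\mu_\rho).\tag{6}$$

**Step 2: Interpolation.** Fix $k$ coordinates and condition on which of them are kept under $\mu_\rho$. If at most $d$ are kept, their joint law is uniform. So each entry of $\mathsf m(\mu_\rho)$ is $\rho^{d+1}$ times a polynomial in $\rho$ of degree at most $r-1$. Lagrange interpolation at $\rho_j=j/r$, for $j=1,\dots,r$, gives
$$\mathsf m(\mu_t)=t^{d+1}\sum_{j=1}^rb_j(t)\,\mathsf m(\mu_{\rho_j}),\qquad\sum_j|b_j(t)|\le A_k\tag{7}$$
for all $t\in[0,1]$, where $A_k\ge1$ depends only on $k$.

**Step 3: Exact cancellation.** Set $t=(\theta/A_k)^{1/(d+1)}$, and write $b_j^+$ and $b_j^-$ for the positive and negative parts of $b_j(t)$. The nonnegative measure
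$$\frac12\mu_t+\frac{t^{d+1}}2\sum_{j=1}^r\Big(b_j^-\mu_{\rho_j}+b_j^+\frac{1-\theta}{\theta}\mu'_{\rho_j}\Big)$$
has mass at most $\frac12+t^{d+1}A_k/(2\theta)=1$. Give the remaining mass to a uniformly random function. By (6) and (7), the resulting law $\mu$ has $\mathsf m(\mu)=0$.

**Step 4: The sample.** Draw $\psi\sim\mu$ and independent uniform $U_1,\dots,U_n\in\mathbb F_q$. Put $V_i=\psi(U_i)$ if $U_i$ has not appeared earlier, and otherwise draw $V_i$ uniformly afresh. Set
$$X_i=(U_i,U_i^2,\dots,U_i^{d-1},V_i),\qquad Y_i=0.$$
Given all the $U_i$, any $k$ of the $V_i$ are independent and uniform. So the sample is $k$-wise independent with a common marginal.

A polynomial $g$ of degree less than $d$ defines a hyperplane $h_g$ that contains $X_i$ exactly when $V_i=g(U_i)$, and $L(h_g)=1/q$. With probability $1/2$, $\psi$ is drawn from the component $\mu_t$. Let $g$ be its planted polynomial. Since $q\ge n$, the expected fraction of first appearances is at least $1/2$. Conditionally on this component, therefore,
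$$\mathbb E[\hat L(h_g)-L(h_g)]\ge\frac t2\Big(1-\frac1q\Big)\ge\frac t4.$$
We conclude that $\mathrm{Dev}_{n,k}(\mathcal A_d)\ge t/8\ge c_k\,n^{-(k-d)/(d+1)}$. ∎
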